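\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cp}{\mathbb{C}^{+}}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1:} {\it #2}\ }

\begin{document}

\title{\bf Large Deviations for Hierarchical Dirichlet Processes of Arbitrary Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the large deviations of hierarchical Dirichlet processes. The number of levels may be fixed, growing or infinite. The concentration parameters $\alpha_k$ are subject only to $\gamma=(\sum_k 1/\alpha_k)^{-1}\to\infty$, which is equivalent to the law of large numbers. The partial sums of the numbers $\gamma/\alpha_k$ define a closed subset of $[0,1]$, called the profile. If the profiles converge, a large deviation principle holds with speed $\gamma$. The rate function charges a relative entropy on each gap of the limit set and a Fisher--Rao energy on the set itself. If the base distribution has infinite support, convergence of the profiles is also necessary for a nontrivial large deviation principle at any speed, and different limit sets give different rate functions. Feng's theorem for two comparable levels is the case of a three-point set, and we evaluate its rate function in terms of the Lambert function.

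\medskip\noindent{\bf Key words:} hierarchical Dirichlet process, large deviations, relative entropy, Bhattacharyya distance, conformal map.

\medskip\noindent{\bf MSC2020-Mathematics Subject Classifications:} Primary: 60F10, 60G57; Secondary: 62F15.
\end{abstract}

\section{Introduction}

Ferguson's {\it Dirichlet process} \cite{Fer73} with base distribution $\nu_0$ approaches $\nu_0$ when its concentration parameter $\alpha$ grows. The probability of finding it near another measure $\mu$ decays at speed $\alpha$, and the rate is the relative entropy $H(\nu_0|\mu)$ (\cite{LS87}, \cite{GO00}, \cite{DF01}).

Using one Dirichlet process as the base distribution of the next gives the {\it hierarchical Dirichlet process} (HDP) of \cite{TJBB06}. Feng \cite[Theorem 3.3]{Feng23} proved a large deviation principle for two levels on $[0,1]$, assuming that the two parameters tend to infinity and that their ratio has a limit in $(0,\infty)$. The rate function has the form $\inf_\nu\{aH(\nu_0|\nu)+bH(\nu|\mu)\}$. He remarked that further levels should contribute further entropy terms, and he left open the evaluation of the infimum. Later work treats the homozygosity of the two-level process in the same regime \cite{FP24}, and cluster counts in large samples (\cite{FFP25}, \cite{Yao26}).

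This paper removes the restrictions on the number of levels and on the relative sizes of the parameters. We assume only that the law of large numbers holds. Give level $k$ a time interval of length proportional to $1/\alpha_k$, and lay these intervals in order along $[0,1]$. Their endpoints form the {\it profile} of the hierarchy. Our main results are Theorems \ref{ldp} and \ref{converse}. The first shows that convergence of the profiles to a closed set $T$ implies a large deviation principle with a rate function $J_T$. The second shows, for $\nu_0$ of infinite support, that there are no other nontrivial large deviation principles, and that $J_T$ determines $T$. Every closed set containing $0$ and $1$ occurs, including Cantor sets. When $T$ has positive length, a diffusive term appears beside the entropies. For $T=[0,1]$ it is the only term, and the rate function is bounded.

An argument that applies Stirling's formula level by level leaves an error at each level, so it does not reach hierarchies of unrestricted depth. We use instead upper and lower estimates in which the depth does not appear. The upper estimate extends to hierarchies a bound of Perrault et al.\ \cite{Per24} for a single Dirichlet process. The lower estimate is a version of the classical change of measure argument. The diffusive term is familiar from the Fleming--Viot process, whose intrinsic metric was identified by Schied \cite{Sch97} and whose small-time large deviations are studied in \cite{XZ05}. For the converse we encode $T$ in the range of a composition of conformal maps. Such compositions are used in models of Laplacian growth \cite{HL98} and in monotone probability \cite{FHS20}, although no result from those areas is needed here.

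Section 2 defines the model and the rate functions. Section 3 proves the law of large numbers, the large deviation principle and its converse, and ends with explicit formulas.

\section{Preliminaries}

Let $E$ be a compact metric space and $C(E)$ the space of continuous real functions on it. Write $\ip{\mu}{f}=\int f\,d\mu$. The space $M_1(E)$ of Borel probability measures is compact in the weak topology, which we metrize by
\[
\rho(\mu,\nu)=\sup\{\ip{\mu-\nu}{f}: |f|\le 1,\ \mathrm{Lip}(f)\le 1\}.
\]
Fix $\nu_0\in M_1(E)$. {\it Throughout we assume that $\mathrm{supp}(\nu_0)=E$.} In general one replaces $E$ by the support, which carries all the random measures below, and gives infinite rate to measures not carried by it.

For a Borel partition $\pi=(B_1,\ldots,B_m)$ of $E$, put $\pi(\mu)=(\mu(B_1),\ldots,\mu(B_m))$. If all cells have diameter at most $\delta$, then
\begin{equation}\label{mesh}
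\rho(\mu,\nu)\le 2\delta+|\pi(\mu)-\pi(\nu)|_1 .
\end{equation}
A random measure $X$ has law $\mathrm{DP}(\alpha,\nu)$ if each $\pi(X)$ is Dirichlet distributed with parameter $\alpha\pi(\nu)$.

A {\it hierarchy} of depth $L\in\{1,2,\ldots,\infty\}$ is a sequence $\ba=(\alpha_k)$ of $L$ positive numbers. It defines a Markov chain by
\[
\Xi_0=\nu_0,\qquad \Xi_k\mid \Xi_{k-1}\sim \mathrm{DP}(\alpha_k,\Xi_{k-1}).
\]
The HDP is $\Xi_{\ba}=\Xi_L$. For $L=\infty$ this means the almost sure weak limit, which exists because each $\ip{\Xi_k}{f}$ is a bounded martingale. Let $\gamma(\ba)=(\sum_k1/\alpha_k)^{-1}$. When $\gamma(\ba)>0$, set
\[
\tau_k=\frac{\gamma(\ba)}{\alpha_k},\qquad t_k=\tau_1+\cdots+\tau_k,\qquad T(\ba)=\{0,t_1,t_2,\ldots\}\cup\{1\}.
\]
The {\it profile} $T(\ba)$ belongs to the space $\mathcal T$ of closed subsets of $[0,1]$ containing $0$ and $1$. This space is compact in the Hausdorff metric, and its finite members are dense. A {\it gap} of $T\in\mathcal T$ is a component $(l,r)$ of $[0,1]\setminus T$.

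Random elements $X_n$ of $M_1(E)$ satisfy a {\it large deviation principle} (LDP) with speed $a_n\to\infty$ and lower semicontinuous rate function $I$ if, for all Borel sets $G$,
\[
-\inf_{G^\circ}I\le\liminf_n \frac{\log P\{X_n\in G\}}{a_n}\le\limsup_n \frac{\log P\{X_n\in G\}}{a_n}\le-\inf_{\bar G}I .
\]
By compactness $I$ is good. By \cite[Theorems 4.1.11 and 4.1.18]{DZ98}, the LDP, including the lower semicontinuity of $I$, is equivalent to having for every $\mu$
\begin{equation}\label{local}
\lim_{\delta\to0}\liminf_n \frac{\log P\{\rho(X_n,\mu)\le\delta\}}{a_n}
=\lim_{\delta\to0}\limsup_n \frac{\log P\{\rho(X_n,\mu)\le\delta\}}{a_n}=-I(\mu).
\end{equation}

The relative entropy $H(\nu|\mu)$ equals $\int\log(d\nu/d\mu)\,d\nu$ if $\nu\ll\mu$, and is infinite otherwise. The Bhattacharyya and Hellinger distances are
\[
\theta(\nu,\mu)=\arccos\int\sqrt{d\nu\,d\mu},\qquad h(\nu,\mu)=2\sin\frac{\theta(\nu,\mu)}2 .
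\]
Since $\theta$ is the angle between square roots of densities, any two measures are joined by a $\theta$-geodesic. We use the standard variational formulas
\begin{align}
H(\nu|\mu)&=\sup_{f\in C(E),\,f<1}\{\ip{\mu}{f}+\ip{\nu}{\log(1-f)}\},\label{varH}\\
h^2(\nu,\mu)&=\sup_{f\in C(E),\,f<1}\{\ip{\mu}{f}-\ip{\nu}{f/(1-f)}\}.\label{varh}
\end{align}
Both $H$ and $h^2$ are jointly convex and lower semicontinuous, and neither increases on passing to a partition. The Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{compare}
\rho\le2\theta,\qquad \theta^2\le-2\log\cos\theta\le H .
\end{equation}

A {\it path} is a map $\omega:[0,1]\to M_1(E)$ such that $\theta(\omega_s,\omega_t)\le\int_s^t v$ for all $s<t$ and some integrable $v$. Its speed $|\dot\omega|(t)=\lim_{s\to t}\theta(\omega_s,\omega_t)/|s-t|$ exists almost everywhere \cite[Theorem 1.1.2]{AGS08}, and is unchanged if $h$ replaces $\theta$. For $T\in\mathcal T$ define
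\begin{align}
A_T(\omega)&=\sum_{(l,r)\ \text{gap of}\ T}\frac{H(\omega_l|\omega_r)}{r-l}+2\int_T|\dot\omega|^2(t)\,dt,\label{action}\\
J_T(\mu)&=\inf\{A_T(\omega):\ \omega\ \text{is a path},\ \omega_0=\nu_0,\ \omega_1=\mu\}.\label{rate}
\end{align}
If $T$ is finite with successive gap lengths $\tau_1,\ldots,\tau_L$, geodesic interpolation and compactness give
\begin{equation}\label{finite}
J_T(\mu)=\min\Big\{\sum_{k=1}^L\frac{H(\nu_{k-1}|\nu_k)}{\tau_k}:\ \nu_1,\ldots,\nu_L\in M_1(E),\ \nu_L=\mu\Big\}.
\end{equation}

\section{Asymptotic Results}

From now on $(\ba_n)$ is a sequence of hierarchies of arbitrary depths. We write $\gamma_n=\gamma(\ba_n)$.

\subsection{Law of Large Numbers}

An elementary second moment computation identifies the regime to be studied.

\begin{theorem}\label{lln}
Suppose that $\nu_0$ is not a point mass. Then $\Xi_{\ba_n}\to\nu_0$ in probability if and only if $\gamma_n\to\infty$.
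\end{theorem}

\begin{proof}
For $f\in C(E)$ let $v(\mu)=\ip{\mu}{f^2}-\ip{\mu}{f}^2$. If $X\sim\mathrm{DP}(\alpha,\nu)$, then $\ip{X}{f}$ has mean $\ip{\nu}{f}$ and variance $v(\nu)/(1+\alpha)$. Thus $\mathbb E[v(X)]=v(\nu)/(1+1/\alpha)$. Iterating, we find that $\ip{\Xi_{\ba}}{f}$ has mean $\ip{\nu_0}{f}$ and variance
\[
v(\nu_0)\Big[1-\prod_k(1+1/\alpha_k)^{-1}\Big].
\]
As the variables are bounded, convergence in probability is equivalent to these variances tending to zero for all $f$. It remains to note that $1+1/\gamma\le\prod_k(1+1/\alpha_k)\le e^{1/\gamma}$.
\end{proof}

\subsection{Large Deviations}

We begin with an upper bound that holds for all parameter values and has no prefactor. For one level it follows from \cite[Theorem 3.3]{Per24}, which is proved there by superadditivity.

\begin{theorem}\label{convex}
For every hierarchy $\ba$ of finite depth and every closed convex $C\subset M_1(E)$,
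\[
P\{\Xi_{\ba}\in C\}\le\exp\Big\{-\gamma(\ba)\inf_{\mu\in C}J_{T(\ba)}(\mu)\Big\}.
\]
\end{theorem}

\begin{proof}
Let $X\sim\mathrm{DP}(\alpha,\nu)$, and let $S$ be an independent gamma variable with shape $\alpha$ and scale one. Then $SX$ is a gamma random measure with shape measure $\alpha\nu$. For $f\in C(E)$ with $f<1$, Jensen's inequality in $S$ gives
\begin{equation}\label{jensen}
\mathbb E\,e^{\alpha\ip{X}{f}}\le\mathbb E\,e^{S\ip{X}{f}}=e^{-\alpha\ip{\nu}{\log(1-f)}} .
\end{equation}

Let $F:M_1(E)\to[0,\infty]$ be convex and lower semicontinuous. The function
\[
F^{\alpha}(\nu)=\min_\mu\{F(\mu)+\alpha H(\nu|\mu)\}
\]
has the same properties. Now $F$ is the supremum of the functions $\ip{\cdot}{g}$, $g\in C(E)$, that lie below it, and these $g$ form a convex set. By \eqref{varH},
\[
F^\alpha(\nu)=\min_\mu\sup_{g,f}\{\ip{\mu}{g+\alpha f}+\alpha\ip{\nu}{\log(1-f)}\}.
\]
The expression in braces is real valued, continuous, affine in $\mu$ and concave in $(g,f)$, and $\mu$ ranges over a compact convex set. Sion's minimax theorem \cite{Sion58} allows us to exchange the minimum and the supremum. Hence for each $c<F^\alpha(\nu)$ there is $f<1$ such that
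\[
-F(\mu)\le-c+\alpha\ip{\mu}{f}+\alpha\ip{\nu}{\log(1-f)}\quad\text{for all }\mu .
\]
With \eqref{jensen} this yields $\mathbb E\,e^{-F(X)}\le e^{-F^\alpha(\nu)}$. Start from $F=0$ on $C$ and $F=\infty$ elsewhere, apply this inequality at levels $L,L-1,\ldots,1$, and use \eqref{finite}.
\end{proof}

\begin{theorem}\label{ldp}
Suppose that $\gamma_n\to\infty$ and $T(\ba_n)\to T$ in $\mathcal T$. Then $\Xi_{\ba_n}$ satisfies an LDP on $M_1(E)$ with speed $\gamma_n$ and good rate function $J_T$.
\end{theorem}

\begin{proof}
The first two steps are deterministic. They apply to any finite sets $T_n\to T$ in $\mathcal T$.

\step{1}{If $\mu_n\to\mu$, then $\liminf_nJ_{T_n}(\mu_n)\ge J_T(\mu)$.}

We may assume that $J_{T_n}(\mu_n)$ converges to a finite limit. Take a minimizer in \eqref{finite} and interpolate it by geodesics of constant speed. This gives a path $\omega^n$ with $\int_0^1|\dot\omega^n|^2\le J_{T_n}(\mu_n)$, by \eqref{compare}. Let $\lambda_n$ be the measure that puts mass $H(\omega^n_l|\omega^n_r)/(r-l)$ at the midpoint of each gap $(l,r)$ of $T_n$.

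The paths are equicontinuous for $\rho$. Along a subsequence, $\omega^n\to\omega$ uniformly for $\rho$, $|\dot\omega^n|\to v$ weakly in $L^2$, and $\lambda_n\to\lambda$ weakly. Lower semicontinuity gives $\theta(\omega_s,\omega_t)\le\int_s^tv$, so $\omega$ is a path from $\nu_0$ to $\mu$. Since $\lambda([0,1])=\lim_nJ_{T_n}(\mu_n)$, it suffices to prove $\lambda([0,1])\ge A_T(\omega)$.

Each gap $(l,r)$ of $T$ is a limit of gaps of $T_n$. Lower semicontinuity of $H$ therefore gives
\begin{equation}\label{atoms}
\lambda(\{(l+r)/2\})\ge H(\omega_l|\omega_r)/(r-l).
\end{equation}
To handle the integral in \eqref{action}, we show that for $s<t$ in $T$,
\begin{equation}\label{interval}
\lambda([s,t])\ge\frac{h^2(\omega_s,\omega_t)}{b},\qquad b=\frac{t-s+|[s,t]\setminus T|}{2},
\end{equation}
where $|\cdot|$ is Lebesgue measure.

Fix $\eta\in(0,1)$, put $B=b+\eta$, and take $f\in C(E)$ with $f<1/B$. The maps $\zeta_a(x)=x/(1-ax)$ are nondecreasing in $a$ and satisfy $\zeta_a\circ\zeta_{a'}=\zeta_{a+a'}$. Choose $R>0$ with $|\zeta_a(f)|\le R$ for $0\le a\le B$. There is $y_0\in(0,1)$ such that
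\begin{equation}\label{logs}
-\log(1-y)\le\frac{y}{1-y}\quad(y<1),\qquad
-\log(1-y)\le\frac{y}{1-(1+\eta)y/2}\quad(|y|\le y_0).
\end{equation}
Call a gap of $T_n$ of length $\tau$ long if $\tau R>y_0$. Give it weight $\tau$ if it is long, and weight $(1+\eta)\tau/2$ otherwise. There are at most $R/y_0$ long gaps. Each misses $T$ once it is shortened at both ends by the Hausdorff distance between $T_n$ and $T$. So if $s_n,t_n\in T_n$ converge to $s,t$, the total weight of the gaps in $[s_n,t_n]$ is at most $B$ for large $n$.

Consider one of these gaps $(l,r)$. Let $a$ be its weight and $a'$ the total weight in $[r,t_n]$. The function $(r-l)\zeta_{a'}(f)$ is less than one. Using it in \eqref{varH} and applying \eqref{logs}, we get
\[
\frac{H(\omega^n_l|\omega^n_r)}{r-l}\ge\ip{\omega^n_r}{\zeta_{a'}(f)}-\ip{\omega^n_l}{\zeta_{a+a'}(f)} .
\]
The sum over the gaps telescopes, and so
\[
\lambda_n([s_n,t_n])\ge\ip{\omega^n_{t_n}}{f}-\ip{\omega^n_{s_n}}{\zeta_B(f)} .
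\]
Let $n\to\infty$ and take the supremum over $f$. By \eqref{varh} we obtain $\lambda([s,t])\ge h^2(\omega_s,\omega_t)/B$. Letting $\eta\to0$ proves \eqref{interval}.

Almost every $t\in T$ is a density point of $T$, and there $b\sim(t-s)/2$ as $s\uparrow t$ in $T$. By \eqref{interval} and Lebesgue's differentiation theorem, the absolutely continuous part of $\lambda$ has density at least $2|\dot\omega|^2$ almost everywhere on $T$. Together with \eqref{atoms}, this completes Step 1.

\step{2}{Let $J_T(\mu)<\infty$ and $0<\delta\le1/4$. There are a partition $\pi$ with cells of diameter at most $\delta$, a number $\varepsilon>0$, and probability vectors $(p_t)_{0\le t\le1}$ with all entries at least $\varepsilon$, such that $p_0=\pi(\nu_0)$, $|p_1-\pi(\mu)|_1\le2\delta$ and}
\begin{equation}\label{recovery}
\limsup_nS_n\le J_T(\mu)+\delta,\qquad S_n=\sum_{(l,r)\ \text{gap of}\ T_n}\frac{H(p_l|p_r)}{r-l}.
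\end{equation}

Let $\pi=(B_1,\ldots,B_m)$ be the Voronoi partition of a finite $\delta/2$-net, with ties broken by index. Each cell contains a ball, so $\varepsilon=\delta\min_i\nu_0(B_i)>0$. Take a path $\omega$ from $\nu_0$ to $\mu$ with $A_T(\omega)\le J_T(\mu)+\delta$. Define
\[
p_t=(1-\delta)\pi(\omega_t)+\delta\pi(\nu_0)\quad(t\in T),
\]
and interpolate linearly on the gaps of $T$. The interpolation replaces the derivative on each gap by its average, so $p$ is absolutely continuous. Convexity of $H$ and $h^2$, and their monotonicity under partitions, give $A_T(p)\le A_T(\omega)$.

The function
\[
w(x,y)=\frac{x\log(x/y)-x+y}{(y-x)^2},\qquad w(x,x)=\frac1{2x},
\]
is continuous and positive on $[\varepsilon,1]^2$. With $l(t)=\max(T\cap[0,t])$ and $r(t)=\min(T\cap[t,1])$, both terms of \eqref{action} are expressed by the single formula
\[
A_T(p)=\int_0^1\sum_i\dot p_t(i)^2\,w\big(p_{l(t)}(i),p_{r(t)}(i)\big)\,dt .
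\]
In particular $\dot p\in L^2$. Define $l_n(t),r_n(t)$ in the same way from $T_n$. The Cauchy--Schwarz inequality on each gap of $T_n$ gives
\[
S_n\le\int_0^1\sum_i\dot p_t(i)^2\,w\big(p_{l_n(t)}(i),p_{r_n(t)}(i)\big)\,dt .
\]
We have $l_n(t)\to l(t)$ and $r_n(t)\to r(t)$ for each $t\in(0,1)$ that is not an endpoint of a gap of $T$. Dominated convergence proves \eqref{recovery}.

\step{3}{The lower bound for finite depths.}

Let all $\ba_n$ have finite depth, and apply Step 2 with $T_n=T(\ba_n)$. We drop $n$ from $L,\alpha_k,t_k$. The chain $X_k=\pi(\Xi_k)$ can be realized as $X_k(i)=G_k(i)/\sum_jG_k(j)$. Here, given the past, the $G_k(i)$ are independent gamma variables with shapes $a_{k,i}=\alpha_kX_{k-1}(i)$ and scale one. Put
\[
c_{k,i}=\frac{p_{t_k}(i)}{p_{t_{k-1}}(i)},\qquad
Y_k(i)=\sum_{j=1}^k\log\frac{G_j(i)}{c_{j,i}\,a_{j,i}},\qquad
N=\inf\{k:\max_i|Y_k(i)|>\delta\}.
\]
By induction, the vector $X_k$ is proportional to $(p_{t_k}(i)e^{Y_k(i)})_i$. Hence
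\begin{equation}\label{tube}
e^{-2\delta}\le X_k(i)/p_{t_k}(i)\le e^{2\delta}\qquad(k<N).
\end{equation}

Let $Q$ be the law of $(G_k)_{k\le L}$ obtained by changing the scale of $G_k(i)$ to $c_{k,i}$ on the event $\{k\le N\}$. This event is determined by the first $k-1$ levels. The chain rule for relative entropy and \eqref{tube} give
\begin{equation}\label{cost}
H(Q|P)=\mathbb E_Q\sum_{k\le N\wedge L}\sum_ia_{k,i}(c_{k,i}-1-\log c_{k,i})
\le e^{2\delta}\sum_{k=1}^L\alpha_kH(p_{t_{k-1}}|p_{t_k})=e^{2\delta}\gamma_nS_n .
\end{equation}

If $\Gamma_a$ is a gamma variable with shape $a\ge1$ and scale one, the usual bounds on the digamma and trigamma functions give
\[
|\mathbb E\log(\Gamma_a/a)|\le1/a,\qquad \mathrm{Var}\,\log\Gamma_a\le2/a .
\]
Under $Q$, on $\{k\le N\}$, the $k$th increment of $Y(i)$ has the conditional law of $\log(\Gamma_a/a)$ with $a=a_{k,i}\ge\varepsilon\alpha_k/2$. Since $\alpha_k\ge\gamma_n$, we have $a\ge1$ for large $n$. Thus $Y_{k\wedge N}(i)$ is the sum of a drift bounded by $2/(\varepsilon\gamma_n)$ and a martingale with variance at most $4/(\varepsilon\gamma_n)$. These bounds do not involve $L$, and Doob's inequality gives $Q\{N>L\}\to1$.

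The entropy inequality $-Q(A)\log P(A)\le H(Q|P)+\log2$ now applies to $A=\{N>L\}$. On this event $|X_L-p_1|_1\le e^{2\delta}-1\le3\delta$. From \eqref{mesh}, \eqref{recovery} and \eqref{cost} we conclude that
\begin{equation}\label{lower}
\liminf_n\gamma_n^{-1}\log P\{\rho(\Xi_{\ba_n},\mu)\le7\delta\}\ge-e^{2\delta}(J_T(\mu)+\delta).
\end{equation}

\step{4}{Conclusion.}

Closed $\rho$-balls are convex. For finite depths, Theorem \ref{convex}, Step 1 and a diagonal argument give
\[
\lim_{\delta\to0}\limsup_n\gamma_n^{-1}\log P\{\rho(\Xi_{\ba_n},\mu)\le\delta\}
\le-\lim_{\delta\to0}\liminf_n\inf_{\rho(\nu,\mu)\le\delta}J_{T_n}(\nu)\le-J_T(\mu).
\]
This and \eqref{lower} establish \eqref{local}.

If some $\ba_n$ has infinite depth, truncate it to a finite hierarchy $\ba_n'$. By truncating late enough, we can change $\gamma_n$ and the profile by at most $1/n$, and also ensure that $P\{\rho(\Xi_{\ba_n},\Xi_{\ba_n'})>1/n\}\le e^{-n\gamma_n}$. Then \eqref{local} passes from the truncated sequence to the original one.
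\end{proof}

\begin{remark}
Every $T\in\mathcal T$ occurs in Theorem \ref{ldp}: take finite $T_n\to T$, with gap lengths $\tau_k$, and set $\alpha_k=n/\tau_k$. For two levels with $\alpha_1/\alpha_2\to c\in(0,\infty)$, the limit is $T=\{0,1/(1+c),1\}$. This recovers \cite[Theorem 3.3]{Feng23}, up to the normalization of the speed.
\end{remark}

\begin{remark}
For finite $T_n\to T$ and continuous $F:M_1(E)\to\mathbb R$,
\begin{equation}\label{minima}
\min(F+J_{T_n})\longrightarrow\min(F+J_T).
\end{equation}
The lower bound follows from Step 1 and compactness. For the upper bound, insert the measures $\sum_ip_t(i)\nu_0(\cdot|B_i)$, $t\in T_n$, from Step 2 into \eqref{finite}. Their cost is $S_n$, and the last one lies within $4\delta$ of $\mu$. Since $\mathcal T$ is compact, \eqref{minima} and Varadhan's lemma show that
\[
\gamma_n^{-1}\log\mathbb E\,e^{-\gamma_nF(\Xi_{\ba_n})}+\min(F+J_{T(\ba_n)})\longrightarrow0
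\]
for all hierarchies of finite depth with $\gamma_n\to\infty$, whether or not their profiles converge.
\end{remark}

We now show that Theorem \ref{ldp} accounts for all large deviation principles. Call a rate function {\it nontrivial} if it takes some value in $(0,\infty)$.

\begin{theorem}\label{converse}
Suppose that $\nu_0$ has infinite support.
\begin{itemize}
\item[\rm(i)] If $\kappa J_T=\tilde\kappa J_{\tilde T}$ with $T,\tilde T\in\mathcal T$ and $\kappa,\tilde\kappa\in(0,\infty)$, then $\kappa=\tilde\kappa$ and $T=\tilde T$.
\item[\rm(ii)] Let $\gamma_n\to\infty$. Then $\Xi_{\ba_n}$ satisfies an LDP with speed $a_n$ and a nontrivial rate function $I$ if and only if $T(\ba_n)$ converges to some $T\in\mathcal T$ and $\gamma_n/a_n$ converges to some $\kappa\in(0,\infty)$. In that case $I=\kappa J_T$.
\end{itemize}
\end{theorem}

\begin{proof}
We attach to $T$ a conformal map $\Psi$ that can be read off from $J_T$. We then recover $T$ from $\Psi$. Write $\Cp$ for the open upper half-plane and $\mathbb L$ for the open left half-plane, and let $\Omega=\mathbb C\setminus(-\infty,-1]$.

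\step{1}{Construction of the map.}

Let $D$ consist of $0$, $1$ and the endpoints of the gaps of $T$. Choose increasing finite sets $T_n\in\mathcal T$ whose union contains $D$ and is a dense subset of $T$. Put
\[
\ell_\tau(u)=\frac{\log(1+\tau u)}{\tau},\qquad e_\tau(u)=\frac{e^{\tau u}-1}{\tau}.
\]
The function $\ell_\tau$ maps $\Cp$ conformally onto the strip $\{0<\mathrm{Im}\,u<\pi/\tau\}$, with inverse $e_\tau$. For $s\le t$ in $T_n$, let $\tau_1,\ldots,\tau_j$ be the lengths of the gaps of $T_n$ in $[s,t]$, from left to right. Set
\[
\Psi^n_{s,t}=\ell_{\tau_1}\circ\cdots\circ\ell_{\tau_j},\qquad
\Phi^n_{s,t}=e_{\tau_j}\circ\cdots\circ e_{\tau_1}.
\]
For real $u>-1/\tau$ we have $\ell_\tau(u)\ge u/(1+\tau u)$, so by induction $\Psi^n_{s,t}$ is defined on $(-1,\infty)$. It is therefore holomorphic and injective on $\Omega$, and
\begin{equation}\label{taylor}
\Psi^n_{s,t}(u)=u-\tfrac12(t-s)u^2+O(u^3)\qquad(u\to0).
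\end{equation}
Normalized univalent functions on $\Omega$ form a compact family, by Koebe's distortion theorem. Also, $\Phi^n_{s,t}$ maps $\mathbb L$ into itself and satisfies $|\Phi^n_{s,t}(u)|\le|u|$ there. Passing to a subsequence, we may assume that for all $s\le t$ in $D$ there are locally uniform limits $\Psi_{s,t}$ on $\Omega$ and $\Phi_{s,t}$ on $\mathbb L$.

Each $\Psi_{s,t}$ is univalent, satisfies \eqref{taylor} and maps $\Cp$ into itself. We have $\Phi_{s,t}(\Psi_{s,t}(u))=u$ whenever $\Psi_{s,t}(u)\in\mathbb L$. Hence $\Phi_{s,t}$ is not constant, maps $\mathbb L$ into itself, and is real and strictly increasing on $(-\infty,0)$. For $s\le t\le t'$ in $D$,
\[
\Psi_{s,t'}=\Psi_{s,t}\circ\Psi_{t,t'}\ \text{ on }\Cp,\qquad
\Phi_{s,t'}=\Phi_{t,t'}\circ\Phi_{s,t}\ \text{ on }\mathbb L .
\]
For a gap $(l,r)$ of $T$ we have $\Psi_{l,r}=\ell_{r-l}$ and $\Phi_{l,r}=e_{r-l}$. Put $\Psi=\Psi_{0,1}$. Objects built from $\tilde T$ will carry a tilde.

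\step{2}{Under the hypothesis of {\rm(i)}, $\kappa=\tilde\kappa$ and $\Psi=\tilde\Psi$.}

Let $V_T(f)=\min_\mu\{\ip{\mu}{f}+J_T(\mu)\}$. We claim that for continuous $f\ge0$ with $\nu_0\{f>0\}\le\varepsilon<1$,
\begin{equation}\label{sandwich}
(1-\varepsilon)V_T(f)\le\ip{\nu_0}{\Psi(f)}\le V_T(f).
\end{equation}
By \eqref{minima} it is enough to treat a finite $T$, with gap lengths $\tau_1,\ldots,\tau_L$. Put $f_L=f$ and $f_{k-1}=\ell_{\tau_k}(f_k)$, so that $f_0=\Psi(f)$. Using $-\tau_kf_k$ in \eqref{varH} gives
\[
H(\nu_{k-1}|\nu_k)/\tau_k\ge\ip{\nu_{k-1}}{f_{k-1}}-\ip{\nu_k}{f_k},
\]
and summation proves the second inequality.

For the first, let $\sigma_0=\nu_0$ and $\sigma_k=(1+\tau_kf_k)^{-1}\sigma_{k-1}$. The masses $s_k=\sigma_k(E)$ lie in $[1-\varepsilon,1]$, and $s_{k-1}-s_k=\tau_k\ip{\sigma_k}{f_k}$. With $\nu_k=\sigma_k/s_k$,
\[
s_{k-1}H(\nu_{k-1}|\nu_k)=\tau_k\ip{\sigma_{k-1}}{f_{k-1}}+s_{k-1}\log\frac{s_k}{s_{k-1}}
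\le\tau_k\big(\ip{\sigma_{k-1}}{f_{k-1}}-\ip{\sigma_k}{f_k}\big).
\]
Dividing by $\tau_k$ and summing completes the proof of \eqref{sandwich}.

The hypothesis gives $\kappa V_T(f/\kappa)=\tilde\kappa V_{\tilde T}(f/\tilde\kappa)$. Because the support is infinite, there are open sets $U$ with $\varepsilon=\nu_0(U)$ positive and arbitrarily small. For $u>0$, let continuous nonnegative functions $f$ increase to $u\mathbf 1_U$. Then \eqref{sandwich} yields
\[
(1-\varepsilon)\kappa\Psi(u/\kappa)\le\tilde\kappa\tilde\Psi(u/\tilde\kappa).
\]
Letting $\varepsilon\to0$ and using symmetry, we get $\kappa\Psi(u/\kappa)=\tilde\kappa\tilde\Psi(u/\tilde\kappa)$. The quadratic term in \eqref{taylor} gives $\kappa=\tilde\kappa$. The identity theorem then gives $\Psi=\tilde\Psi$.

\step{3}{If $u\in\Cp$, $t\in T_n$ and $v=\Psi^n_{0,t}(u)$, then}
\begin{equation}\label{growth}
|u|\le R(v):=|v|\exp(2\pi/\arg v).
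\end{equation}

Let $v_0=v$ and $v_k=e_{\tau_k}(v_{k-1})$, ending with $v_j=u$. All these points lie in $\Cp$, and $\tau_kv_{k-1}=x+iy$ with $0<y<\pi$. The ratio
\[
\frac{v_k}{v_{k-1}}=\int_0^1e^{s(x+iy)}\,ds
\]
has modulus at most $e^{\max(x,0)}$ and argument in $(0,y)$. Thus $\arg v_k$ increases with $k$. If $x>0$, the argument of the ratio is at least $y/2$, because $\int_0^1e^{sx}\sin((s-\frac12)y)\,ds\ge0$. In that case we also have $x=y\cot(\arg v_{k-1})\le y/\arg v$. So for either sign of $x$,
\[
\log\frac{|v_k|}{|v_{k-1}|}\le\frac{2}{\arg v}\,(\arg v_k-\arg v_{k-1}).
\]
Summation gives \eqref{growth}. By continuity of $R$, it also holds for $v=\Psi_{0,t}(u)$, $t\in D$.

\step{4}{The range of the map.}

For a gap $g=(l,r)$ of $T$ define the connected set
\[
K_g=\Psi_{0,l}\big(\{u:\mathrm{Im}\,u\ge\pi/|g|\}\big).
\]
If $t\in D$ and $t\ge r$, then $\Psi_{0,t}(\Cp)\subset\Psi_{0,l}(\ell_{|g|}(\Cp))$, which misses $K_g$. In particular the $K_g$ are pairwise disjoint. By \eqref{growth}, each $K_g$ is closed in $\Cp$, and $v\in K_g$ forces $|g|\ge\pi/R(v)$. So a compact subset of $\Cp$ meets only finitely many of them. We claim that
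\begin{equation}\label{range}
\Cp\setminus\Psi_{0,t}(\Cp)=\bigcup_{g\subset[0,t]}K_g\qquad(t\in D).
\end{equation}

One inclusion has just been shown. For the other, let $v\in\Cp$ lie outside the union, and put $R=R(v)$. Say that $s\in D$ is {\it reached} if, for large $n$, we have $v=\Psi^n_{0,s}(u_n)$ with $u_n\in\Cp$ and $\liminf_n\mathrm{Im}\,u_n>0$. In that case \eqref{growth} and injectivity show that $u_n$ converges to a point $u\in\Cp$ with $\Psi_{0,s}(u)=v$. The point $0$ is reached, and we must show that $t$ is.

Cut $[0,t]$ at the endpoints of the finitely many gaps of length at least $1/(2R)$. Let $[s,s']$ be one of the pieces, and suppose that $s$ is reached. There are two cases.

If $g=(s,s')$ is one of these gaps, then $\mathrm{Im}\,u<\pi/|g|$, since $v\notin K_g$. The points $e_{|g|}(u_n)$ show that $s'$ is reached.

Otherwise, for large $n$, all gaps of $T_n$ in $[s,s']$ have length $\tau\le1/R$. Apply the corresponding maps $e_\tau$ to $u_n$ one after another. At each stage the current point $z$ has $|z|\le R$ by \eqref{growth}, so $\tau z=x+iy$ has modulus at most one. Hence $z\in\ell_\tau(\Cp)$, and
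\[
\mathrm{Im}\,e_\tau(z)=e^x\,\frac{\sin y}{y}\,\mathrm{Im}\,z\ge e^{-2R\tau}\,\mathrm{Im}\,z .
\]
The last point has imaginary part at least $e^{-2R}\,\mathrm{Im}\,u_n$, so $s'$ is reached.

This proves \eqref{range}. It follows that the $K_g$ are exactly the components of $\Cp\setminus\Psi(\Cp)$.

\step{5}{The map determines the order of the gaps.}

Let $I_g$ be the set of limits of sequences $u_j\in\Cp$ for which $\Psi(u_j)$ converges to a point of $K_g$. This set depends only on $\Psi$ and $K_g$. Such sequences exist: $K_g$ has a boundary point in $\Cp$, and some neighbourhood of that point meets no other component.

Take such a sequence, and write $\Psi=\Psi_{0,l}\circ\ell_{|g|}\circ\Psi_{r,1}$. The points $\ell_{|g|}(\Psi_{r,1}(u_j))$ converge to a point with imaginary part $\pi/|g|$. So $\Psi_{r,1}(u_j)$ converges to a real number $x<-1/|g|$, and $u_j\to\Phi_{r,1}(x)$. Therefore
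\[
\emptyset\ne I_g\subset\Phi_{r,1}\big((-\infty,-1/|g|)\big).
\]
Let $g'=(l',r')$ be a gap to the right of $g$. Since $\Phi_{r,1}=\Phi_{r',1}\circ e_{|g'|}\circ\Phi_{r,l'}$, we get
\[
I_g\subset\Phi_{r',1}\big((-1/|g'|,0)\big).
\]
As $\Phi_{r',1}$ is strictly increasing, $I_g$ lies strictly to the right of $I_{g'}$.

\step{6}{Proof of {\rm(i)}.}

By Steps 2, 4 and 5, there is an order-preserving bijection $g=(l,r)\mapsto\tilde g=(\tilde l,\tilde r)$ from the gaps of $T$ to those of $\tilde T$, with $K_g=\tilde K_{\tilde g}$. By \eqref{range}, $\Psi_{0,l}(\Cp)=\tilde\Psi_{0,\tilde l}(\Cp)$. Thus $\chi=\Psi_{0,l}^{-1}\circ\tilde\Psi_{0,\tilde l}$ is a M\"obius automorphism of $\Cp$. It carries $\{\mathrm{Im}\,u\ge\pi/|\tilde g|\}$ onto $\{\mathrm{Im}\,u\ge\pi/|g|\}$, so it fixes $\infty$ and is affine. Univalence on $\Omega$ and \eqref{taylor} give $\chi(u)=u+O(u^2)$ at zero, so $\chi$ is the identity. Hence $|g|=|\tilde g|$, and the quadratic term in \eqref{taylor} gives $l=\tilde l$. The sets $T$ and $\tilde T$ have the same gaps and are equal.

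\step{7}{Proof of {\rm(ii)}.}

For a path $\omega$ from $\nu_0$ to $\mu$, the function $t\mapsto\theta(\nu_0,\omega_t)$ is absolutely continuous. By \eqref{compare} and the Cauchy--Schwarz inequality,
\[
\theta(\nu_0,\mu)\le\sum_{(l,r)}\theta(\omega_l,\omega_r)+\int_T|\dot\omega|\le A_T(\omega)^{1/2}.
\]
So $J_T(\mu)>0$ for $\mu\ne\nu_0$. Suppose next that $\mu$ has a density with respect to $\nu_0$ that is bounded away from zero and infinity. The linear path then satisfies $H(\omega_s|\omega_t)\le C(t-s)^2$ for a constant $C$, so $J_T(\mu)<\infty$. Such measures are dense. Hence $J_T$ is nontrivial, and sufficiency follows from Theorem \ref{ldp}.

For necessity, take any subsequence along which $T(\ba_n)\to T$ and $\gamma_n/a_n\to\kappa\in[0,\infty]$. Compare \eqref{local} at the speeds $\gamma_n$ and $a_n$. If $\kappa=0$, then $I\equiv0$, because $J_T$ is finite on a dense set. If $\kappa=\infty$, then $I$ is zero at $\nu_0$ and infinite elsewhere. Both cases are excluded, so $\kappa\in(0,\infty)$ and $I=\kappa J_T$. By (i), the pair $(T,\kappa)$ does not depend on the subsequence. Compactness of $\mathcal T\times[0,\infty]$ finishes the proof.
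\end{proof}

\begin{remark}
The variance in Theorem \ref{lln} is symmetric in the parameters, but the rate function depends on their order. For example, exchanging two levels with limiting ratio $c\in(0,\infty)\setminus\{1\}$ changes it. The assumption of infinite support enters through the small open sets in Step 2. Theorem \ref{ldp} does not need it, and we leave open whether Theorem \ref{converse} holds for finite supports with at least two points.
\end{remark}

Finally we evaluate $J_T$ in three cases. Let $W$ be the Lambert function, defined by $W(x)e^{W(x)}=x$ for $x\ge0$. Its use for minimizing a sum of a forward and a reverse relative entropy is known from the Jeffreys centroid of histograms (\cite{Vel02}, \cite{Nie13}). Part (iii) adapts that computation to the question in \cite[Remark 3.2]{Feng23}.

\begin{theorem}\label{explicit}
Let $\gamma_n\to\infty$. In each case below, $\Xi_{\ba_n}$ satisfies an LDP with speed $\gamma_n$ and the stated rate function $J$.
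\begin{itemize}
\item[\rm(i)] If $\max_k\tau_k\to1$, then $J(\mu)=H(\nu_0|\mu)$.
\item[\rm(ii)] If $\max_k\tau_k\to0$, then $J(\mu)=2\big(\arccos\int\sqrt{d\nu_0\,d\mu}\big)^2$.
\item[\rm(iii)] Suppose that there are two levels and $\alpha_1/\alpha_2\to c\in(0,\infty)$. Then $J(\mu)=\infty$ unless $\nu_0\ll\mu$. If $\varphi=d\nu_0/d\mu$, then
\[
J(\mu)=(1+c)\Big[1+\int\log\frac{W(\lambda\varphi)}{c}\,d\nu_0-\frac1c\log\frac{\lambda}{c}\Big],
\]
where $\lambda$ is the unique positive solution of $c\int e^{W(\lambda\varphi)}d\mu=\lambda$. This value is finite if and only if $\int\log\log(e+\varphi)\,d\nu_0<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
In (i) the profiles converge to $\{0,1\}$, and \eqref{finite} applies. In (ii) they converge to $[0,1]$, and $2\int_0^1|\dot\omega|^2$ is minimized by a geodesic of constant speed.

In (iii), \eqref{finite} gives
\[
J(\mu)=\frac{1+c}{c}\min_\nu\{cH(\nu_0|\nu)+H(\nu|\mu)\},
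\]
and only measures with $\nu_0\ll\nu\ll\mu$ have finite cost. The function $e^{W(\lambda\varphi)}/\lambda$ equals $\varphi/W(\lambda\varphi)$ where $\varphi>0$, and $1/\lambda$ elsewhere. It decreases strictly from $\infty$ to $0$ in $\lambda$ and is bounded by $\varphi+1/\lambda$. So the equation for $\lambda$ has exactly one solution.

For this $\lambda$, the function $g=(c/\lambda)e^{W(\lambda\varphi)}$ is a probability density with respect to $\mu$, and $gW(\lambda\varphi)=c\varphi$. At each point of $E$, the convex function
\[
x\mapsto c\varphi\log(\varphi/x)+x\log x+(\log(\lambda/c)-1)x
\]
has zero derivative at $x=g$. Its last term has the same integral for all probability densities. Integrating against $\mu$ therefore shows that $\nu=g\mu$ is a minimizer. For this measure,
\[
H(\nu_0|\nu)=\int\log\frac{W(\lambda\varphi)}c\,d\nu_0,\qquad H(\nu|\mu)=c-\log\frac\lambda c ,
\]
which gives the formula. The negative part of the first integrand is integrable, as for any relative entropy. The finiteness criterion follows from $W(x)\sim\log x$ as $x\to\infty$.
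\end{proof}

\begin{remark}
Part (i) covers two levels whose ratio tends to $0$ or $\infty$. Part (ii) covers $L\to\infty$ levels with a common parameter $\alpha$, at speed $\alpha/L$, in the whole range $L=o(\alpha)$. For diffuse $\nu_0$ and $\mu=(1-s)\nu_0+s\delta_x$, the rates in (i) and (ii) are $-\log(1-s)$ and $2\arcsin^2\sqrt s$. Thus, at equal $\gamma$, the deep hierarchy has about twice the rate of a Dirichlet process for small $s$. At $s=1$ its rate is only $\pi^2/2$, while that of the Dirichlet process is infinite.
\end{remark}

\end{document}
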